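# Few Gains for All Horizons: Piecewise Stationary Policies in Finite-Horizon LQ Control

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal policy of a finite-horizon linear-quadratic (LQ) problem uses a new feedback gain at every step. One stationary gain is known to be nearly optimal when the system is stabilizable and detectable and the horizon is long compared with its transients. We show that a bounded number of gains suffices without any of these conditions. Every LQ system with $d$ states admits a schedule of $O(d^2(\epsilon^{-1}+\log d))$ constant gains whose cost is within a factor $1+\epsilon$ of optimal. The same schedule works for every horizon, initial state and noise covariance, and the implied constant is absolute. We also prove that $\Omega(d^2/\epsilon)$ gains are necessary when $d\ge2$ and $\epsilon$ is at most a small multiple of $d^{-2}$. The analysis rests on a bound for the whole transient of the Riccati recursion that depends only on the state dimension.

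## 1 Introduction

The linear-quadratic regulator (LQR) is the standard test case for optimal control and policy optimization. For a known model it is solved by a Riccati recursion [1], and policy-gradient methods converge globally in both the infinite-horizon [5] and finite-horizon [8] settings. Over a horizon $H$, however, the optimal policy consists of $H$ feedback matrices, all of which must be stored or learned.

Chen and Hu [3] propose to use a single stationary gain instead, following an approach developed for ergodic Markov decision processes in [6]. They prove that the resulting loss in time-average cost is $O(H^{-1})$, and they ask whether a similar simplification holds beyond the stabilizing setting. Their argument uses the geometric convergence of the Riccati recursion [7]. It therefore needs stabilizability and detectability, and its constant depends on the system.

This dependence is unavoidable for their policy class. Take $A=2$, $B=R=1$, $x_0=1$, and let $Q\downarrow0$. For any fixed $H$ the optimal total cost tends to zero, while every stabilizing gain costs at least $1$. A related lack of uniformity for finite-horizon approximations is established in [16]. Convergence results under weaker hypotheses, such as [4], likewise describe one system at a time.

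Piecewise constant gains are a classical compromise between one gain and $H$ gains. Their design for a given system and partition goes back to Kleinman, Fortmann and Athans [9, 10]. In tabular reinforcement learning, comparisons between stationary and nonstationary policies underlie guarantees that do not depend on the horizon [11, 14, 15]. Those arguments use the finiteness of the state space. We know of no earlier bound on the number of LQ gains that is uniform over systems and horizons.

This leads to the question studied here: *how many constant gains does finite-horizon LQ control need, if nothing is assumed about the system or the horizon?*

We show that the answer depends only on the state dimension $d$ and the relative accuracy $\epsilon$. Theorem 4.1 gives a schedule, indexed by the remaining time, with
$$O\big(d^2(\epsilon^{-1}+\log d)\big)$$
constant pieces. It is $(1+\epsilon)$-optimal for all horizons, initial states and noise covariances simultaneously. The system may be unstabilizable, undetectable or arbitrarily ill-conditioned, and its Riccati gains need not converge. Theorem 4.5 gives a matching lower bound. Together they show that the worst-case relative loss of $m$ gains is $\Theta(d^2/m)$ once $m$ exceeds a constant multiple of $d^4$.

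The upper bound has two ingredients. First, the loss from holding an outdated Riccati gain is governed by one increasing scalar sequence. We control the growth of this sequence at every time scale by the squared increments of a potential whose total range is $2d$. Second, holding Riccati gains is inadequate over very long intervals, where some directions have converged and others still grow exponentially. For these intervals we construct a different gain, which covers an entire gap between the time scales of the system. Our results concern what a policy class can represent. We do not analyze a learning algorithm for this class.

**Organization.** Section 2 sets up the problem. Section 3 relates the Riccati recursion to constant gains. Section 4 proves the upper and lower bounds, and Section 5 concludes. The longer estimates are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Intervals of time indices consist of integers. The letter $C$ denotes an absolute constant that may change from line to line. No constant has been optimized.

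## 2 Problem set-up

Consider the system and objective
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad J_H=\frac1H\,\mathbb E\sum_{t=0}^{H-1}\big(x_t^\top Qx_t+u_t^\top Ru_t\big),$$
with $x_t\in\mathbb R^d$ and $u_t\in\mathbb R^k$. Let $J_H^\star$ be the infimum over all adapted policies.

**Assumption 2.1.** *We have $Q\succeq0$ and $R\succ0$. The noises are i.i.d. and centered, have covariance $W$, and are independent of $x_0$, whose second moment is $\Sigma_0$.*

A *schedule* is a sequence of gains $\mathbf K=(K_h)_{h\ge0}$. At horizon $H$ it plays $u_t=-K_{H-1-t}x_t$. It has *at most $m$ pieces* if $K_{h+1}\ne K_h$ for at most $m-1$ indices $h$. Define
$$\mathcal T_K(P):=Q+K^\top RK+(A-BK)^\top P(A-BK).$$
The cost-to-go matrices of a schedule are $P_0^{\mathbf K}=0$ and $P_{h+1}^{\mathbf K}=\mathcal T_{K_h}(P_h^{\mathbf K})$, and
$$HJ_H(\mathbf K)=\operatorname{Tr}(\Sigma_0P_H^{\mathbf K})+\sum_{h<H}\operatorname{Tr}(WP_h^{\mathbf K}).\tag{2.1}$$

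We recall the classical solution [1].

**Lemma 2.1.** *An optimal schedule is given by $P_0=0$ and*
$$S_h:=R+B^\top P_hB,\qquad K_h^\star:=S_h^{-1}B^\top P_hA,\qquad P_{h+1}:=\mathcal T_{K_h^\star}(P_h).$$
*The sequence $P_h$ is nondecreasing. For every gain $K$,*
$$\mathcal T_K(P_h)=P_{h+1}+E_h(K)^\top S_h^{-1}E_h(K),\qquad E_h(K):=RK-B^\top P_h(A-BK).\tag{2.2}$$

Let $\operatorname{loss}_h(K)$ be the infimum of all $\beta\ge0$ with $\mathcal T_K(P_h)\preceq e^\beta P_{h+1}$. The map $\mathcal T_K$ is monotone, and $\mathcal T_K(\lambda P)\preceq\lambda\mathcal T_K(P)$ for $\lambda\ge1$. Induction therefore gives
$$P_H^{\mathbf K}\preceq\exp\Big(\sum_{h<H}\operatorname{loss}_h(K_h)\Big)P_H.\tag{2.3}$$

## 3 Bridging the Riccati recursion and constant gains

By (2.3), it is enough to cover the time axis by few intervals on which constant gains have small total loss. We first give two ways to bound this loss. We then show that each applies on a suitable family of intervals.

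### 3.1 The loss of a constant gain

Set $g_h:=\log\det S_h$. This sequence is nondecreasing.

**Lemma 3.1.** *If $s\le h$, then $\operatorname{loss}_h(K_s^\star)\le g_h-g_s$.*

*Proof.* Put $D=P_h-P_s\succeq0$, $A_s=A-BK_s^\star$ and $X=\mathcal T_{K_s^\star}(P_h)=P_{s+1}+A_s^\top DA_s$. Since $E_s(K_s^\star)=0$, we have $E_h(K_s^\star)=-B^\top DA_s$. By (2.2),
$$X-P_{h+1}=A_s^\top DBS_h^{-1}B^\top DA_s\preceq\theta X,\qquad\theta:=\|D^{1/2}BS_h^{-1/2}\|^2.$$
Here $1-\theta$ is the least eigenvalue of $S_h^{-1}S_s$. All eigenvalues of this matrix lie in $(0,1]$, so $1-\theta\ge e^{g_s-g_h}$. □

The second bound allows gains that do not occur in the Riccati recursion.

**Lemma 3.2.** *Let $\mathcal G$ be a nonempty set of indices and let $\bar S\succ0$. Suppose $P_h\succ0$ and $\bar S\preceq2S_h$ on $\mathcal G$, and put $\hat B=B\bar S^{-1/2}$. If $Z\in\mathbb R^{d\times k}$ satisfies*
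$$\beta_h:=\|P_h^{-1/2}(P_h\hat B-Z)\|_F^2\le\tfrac14,\qquad h\in\mathcal G,$$
*then there is one gain $K$ with $\operatorname{loss}_h(K)\le4\beta_h$ for all $h\in\mathcal G$.*

*Proof.* Let $Y=\bar S^{1/2}Z^\top$. Then
$$\|S_h^{-1/2}(Y-B^\top P_h)P_h^{-1/2}\|^2\le2\beta_h\le\tfrac12.$$
Since $\|P_h^{1/2}BS_h^{-1/2}\|\le1$, the matrix $R+YB=S_h+(Y-B^\top P_h)B$ is invertible. Take $K=(R+YB)^{-1}YA$. Then $E_h(K)=(Y-B^\top P_h)(A-BK)$, and (2.2) gives
$$\mathcal T_K(P_h)-P_{h+1}\preceq2\beta_h\mathcal T_K(P_h).$$
Finally, $-\log(1-2\beta_h)\le4\beta_h$. □

### 3.2 A uniform bound on the Riccati transient

Call the system *regular* if $Q\succ0$, $A$ is invertible and $(A,B)$ is controllable. We assume regularity in the rest of this section. No estimate depends on it quantitatively, so it will be removed by a limit.

Let $P^\star\succ0$ be the stabilizing solution of the algebraic Riccati equation, and let $K^\star$ be its gain. The closed loop
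$$T:=A-BK^\star=(I+BR^{-1}B^\top P^\star)^{-1}A$$
is invertible and Schur stable. Choose state and input coordinates in which $P^\star=I$ and $R+B^\top B=I$. This changes neither the losses nor the differences $g_h-g_s$. With $v=u+K^\star x$,
$$x^\top Qx+u^\top Ru=\|x\|^2+\|v\|^2-\|Tx+Bv\|^2.$$
In particular, $TT^\top+BB^\top\preceq I$.

Put $\Delta_h:=I-P_h$, so that $S_h=I-B^\top\Delta_hB$. In the variable $v$, the Riccati recursion reads
$$\Delta_{h+1}=T^\top(\Delta_h+\Delta_hBS_h^{-1}B^\top\Delta_h)T=T^\top(\Delta_h^{-1}-BB^\top)^{-1}T.\tag{3.1}$$
Thus $\Delta_h\succ0$ for all $h$, and $0\prec P_h\prec I$ for $h\ge1$. Taking inverses gives the classical linearization of the recursion. Define
$$U_h:=\Delta_h^{-1}-I=P_h\Delta_h^{-1},\qquad V_h:=(P_h\Delta_h)^{1/2}.$$
Then $TU_{h+1}T^\top=U_h+I-TT^\top-BB^\top$, and hence
$$U_h\preceq U_{h+1},\qquad T^{-1}U_hT^{-\top}\preceq U_{h+1}.\tag{3.2}$$

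For $\ell\ge1$, let $B_\ell:=[B,TB,\dots,T^{\ell-1}B]$ and $S_{h,\ell}:=I-B_\ell^\top\Delta_hB_\ell$. Iteration yields
$$T^\ell(T^\ell)^\top+B_\ell B_\ell^\top\preceq I,\qquad T^\ell\Delta_{h+\ell}^{-1}(T^\ell)^\top=\Delta_h^{-1}-B_\ell B_\ell^\top.\tag{3.3}$$
It follows that $S_{h,\ell}\succ0$ and $\det S_{h,\ell}=(\det T)^{2\ell}\det\Delta_h/\det\Delta_{h+\ell}$. Therefore
$$\log\det S_{h,\ell}=g_h+\dots+g_{h+\ell-1}.\tag{3.4}$$

**Lemma 3.3.** *Let $\tilde B=B_\ell S_{h,\ell}^{-1/2}$. Each ordered eigenvalue of $P_{h+\ell}$ is at least the corresponding eigenvalue of $P_h+V_h\tilde B\tilde B^\top V_h$.*

*Proof.* Let $X=\Delta_h^{-1}-B_\ell B_\ell^\top\succ0$. By (3.3), $\Delta_{h+\ell}$ has the same eigenvalues as
$$X^{-1/2}T^\ell(T^\ell)^\top X^{-1/2}\preceq I-X^{-1/2}U_hX^{-1/2}.$$
The matrix $X^{-1/2}U_hX^{-1/2}$ has the same eigenvalues as
$$U_h^{1/2}X^{-1}U_h^{1/2}=U_h^{1/2}(\Delta_h+\Delta_h\tilde B\tilde B^\top\Delta_h)U_h^{1/2}=P_h+V_h\tilde B\tilde B^\top V_h.\qquad\square$$

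We measure progress by the potential
$$\Phi(P):=\operatorname{Tr}P^{1/2}-\operatorname{Tr}(I-P)^{1/2},\qquad\Phi_h:=\Phi(P_h)\in[-d,d].$$
Its form was suggested by the pulse area of a soliton, which is independent of the width of the pulse [12].

The function $\sqrt p-\sqrt{1-p}$ has derivative at least one. Thus $\Phi_h$ is nondecreasing, and Lemma 3.3 with $\ell=1$ gives
$$\sum_{h=a}^{b-1}\|V_hBS_h^{-1/2}\|_F^2\le\operatorname{Tr}(P_b-P_a)\le\Phi_b-\Phi_a.\tag{3.5}$$

The next estimate is quadratic in the increment of $\Phi$, and it holds with the same constant at every scale $\ell$.

**Lemma 3.4.** *Let $1\le\ell\le h$ and suppose $\eta:=\Phi_{h+\ell}-\Phi_{h-\ell}\le1/100$. Then*
$$\sum_{|j-h|<\ell}(\ell-|j-h|)(g_j-g_{j-1})\le200\eta^2.$$

The proof is in Appendix A.

Call $[a,b]$ an *epoch* if $\Phi_b-\Phi_a\le1/100$. For $a<h<b$, let $\operatorname{dist}(h):=\min\{h-a,b-h\}$. The indices with $2^i\le\operatorname{dist}(h)<2^{i+1}$ form at most two *blocks of level $i$*: one in $h\le(a+b)/2$ and one in $h>(a+b)/2$.

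**Lemma 3.5.** *In every epoch there are numbers $\eta_I\ge0$, one for each block $I$, such that*
$$|I|\sum_{j\in I}(g_j-g_{j-1})\le400\eta_I^2,\qquad\sum_I\eta_I\le10(\Phi_b-\Phi_a).$$
*Moreover, $S_{b-1}\preceq2S_a$ if $b>a$.*

*Proof.* For a block $I$ of level $i$, choose $h_I\in I$ within distance $2^{i-1}$ of every point of $I$. The window $[h_I-2^i,h_I+2^i]$ lies in the epoch. Let $\eta_I$ be the increment of $\Phi$ over this window. Lemma 3.4 gives the first inequality.

On the left side, every block except possibly the innermost has full length. For these blocks, when $i\ge1$, take $h_I=a+3\cdot2^{i-1}$. Their windows are $[a+2^{i-1},a+5\cdot2^{i-1}]$, and each point lies in at most three of them. Counting the two remaining blocks and treating the right side symmetrically, each point lies in at most ten windows. This proves the second inequality.

Finally, $g_{b-1}-g_a\le400\sum_I\eta_I^2\le0.4<\log2$. Since $S_{b-1}\succeq S_a$, the last claim follows. □

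### 3.3 One gain across a gap in time scales

The number of blocks in an epoch grows with the logarithm of its length. To avoid this dependence, we merge all consecutive levels that are far from the time scales of $T$. Define the *rates*
$$r_j:=-\log|\lambda_j(T)|>0,\qquad j=1,\dots,d.$$

**Lemma 3.6.** *There is an absolute constant $C_1$ with the following property. Let $C_1d^3\le M\le\ell\le L$, where $\ell$ and $L$ are powers of two. Suppose that every rate satisfies*
$$r_j>M/\ell\qquad\text{or}\qquad r_j<1/(ML).$$
*Then for every epoch there is one gain $K$ such that*
$$\sum_{h:\ \ell\le\operatorname{dist}(h)<2L}\operatorname{loss}_h(K)\le\frac{C_1d^3}{M}.$$

The bound does not depend on $L/\ell$. The proof, in Appendix B, splits $\hat B$ into three parts. The Riccati recursion has already converged on the first part and is still negligible on the second. The third part is small because it belongs to the slow modes. The first part serves as the matrix $Z$ in Lemma 3.2.

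## 4 Piecewise stationary policies for finite-horizon LQR

### 4.1 Upper bound

**Theorem 4.1.** *There is an absolute constant $C$ such that the following holds. For all $A$ and $B$, all $Q\succeq0$ and $R\succ0$, and every $\epsilon\in(0,1]$, there is a schedule $\mathbf K$ with at most*
$$Cd^2\big(\epsilon^{-1}+\log d\big)$$
*pieces such that $P_h^{\mathbf K}\preceq(1+\epsilon)P_h$ for every $h\ge0$. Consequently,*
$$J_H(\mathbf K)\le(1+\epsilon)J_H^\star\qquad\text{for all }H,\ \Sigma_0\text{ and }W.$$

*Proof.* The last assertion follows from (2.1). We first construct a schedule on $[0,H]$ for a regular system.

Starting at $0$, partition $[0,H]$ greedily into maximal epochs. The potential increases by more than $1/100$ between consecutive left endpoints, so there are at most $200d+1$ epochs. At each endpoint $h$ of an epoch, use $K_h^\star$, which has zero loss.

Set $M=4(200d+1)(d+1)C_1d^3/\epsilon$. Call a level $i$ *critical* if $2^i<M$, or if $r_j2^i\in[1/M,M]$ for some $j$. The critical levels form a union of at most $d+1$ intervals, each containing at most $2\log_2M+1$ integers. The other levels with $2^i\le H$ form at most $d+1$ runs of consecutive integers.

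*Noncritical levels.* For a run $i_1,\dots,i_2$, set $\ell=2^{i_1}$ and $L=2^{i_2}$. Doubling cannot carry $r_j2^i$ across $[1/M,M]$, so Lemma 3.6 applies. Each run needs at most two pieces in each epoch. This gives $O(d^2)$ pieces in total. By the choice of $M$, their total loss is at most $\epsilon/4$.

*Critical levels.* There are $O(d^2\log M)$ blocks at these levels. By Lemma 3.5, $\sum_I\eta_I\le20d$, where the sum runs over all epochs. Set
$$\tau=32000d/\epsilon,\qquad n_I=\max\{1,\lceil\tau\eta_I\rceil\}.$$
Divide $I$ into at most $n_I$ intervals of length at most $\lceil|I|/n_I\rceil$. On each interval, hold the Riccati gain of its left endpoint. By Lemmas 3.1 and 3.5, the loss on $I$ is at most
$$\frac{|I|}{n_I}\sum_{j\in I}(g_j-g_{j-1})\le\frac{400\eta_I^2}{n_I}\le\frac{400\eta_I}{\tau}.$$
These losses sum to at most $\epsilon/4$. The number of pieces is at most $20d\tau+O(d^2\log M)$.

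Since $\log M=O(\log d+\epsilon^{-1})$, the whole schedule has at most $m:=Cd^2(\epsilon^{-1}+\log d)$ pieces. By (2.3), it satisfies $P_h^{\mathbf K}\preceq e^{\epsilon/2}P_h\preceq(1+\epsilon)P_h$ for all $h\le H$.

*General systems and all horizons.* Choose regular systems converging to the given one, with the same $R$. Let $\mathbf K^n$ be the schedule just constructed for the $n$th system with $H=n$. For fixed $h$, the Riccati iterates of these systems converge to $P_h$. The inequality
$$(K_h^n)^\top RK_h^n\preceq P_{h+1}^{\mathbf K^n}$$
then shows that $K_h^n$ is bounded in $n$. A diagonal subsequence converges at every $h$ to a schedule $\mathbf K$.

The matrix inequalities pass to the limit. Any finite set of indices at which $\mathbf K$ changes is also a set of changes of $\mathbf K^n$ for all large $n$ in the subsequence. Hence $\mathbf K$ has at most $m$ pieces. □

**Remark 4.2** (Comparison with one stationary gain)**.** For a fixed stabilizable and detectable system, [3, Lemma 3.1] shows that one gain suffices as $H\to\infty$. Theorem 4.1 uses more gains and removes both the structural assumptions and the requirement that $H$ be large. The resulting policy has $O(kd^3(\epsilon^{-1}+\log d))$ parameters, including its switching times.

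**Remark 4.3** (Filtering)**.** For a Kalman predictor with known initial state and nonsingular measurement noise, the error covariance obeys the transposed recursion. Thus the same number of constant filter gains keeps the error covariance below $1+\epsilon$ times the optimal one at all times, without detectability.

**Remark 4.4** (Terminal costs)**.** The theorem extends to any terminal weight $Q_f\succeq0$ whose first Riccati iterate $Q_f'$ satisfies $Q_f'\succeq Q_f$. This includes all $Q_f\preceq Q$. Indeed, let $K_f$ be the gain associated with $Q_f$. Subtracting $Q_f$ from all cost-to-go matrices and $K_f$ from all gains gives the problem
$$(A-BK_f,\ B,\ Q_f'-Q_f,\ R+B^\top Q_fB)$$
with no terminal cost.

Some condition on $Q_f$ is necessary. For the liquidation-type problem $A=B=R=Q_f=1$, $Q=0$, the optimal cost-to-go is $1/(h+1)$. The cost-to-go of any eventually constant schedule stays bounded away from zero.

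### 4.2 Lower bound

The leading term in Theorem 4.1 cannot be improved. This remains true under the assumptions of [3], and for schedules tailored to one horizon and one distribution of the initial state and noise.

**Theorem 4.5.** *Let $d\ge2$, $m\ge d^4$ and $H=2m+1$. There is a controllable instance with $d$ states and $Q,R,W,\Sigma_0\succ0$ on which every schedule with at most $m$ pieces satisfies*
$$J_H(\mathbf K)\ge\Big(1+\frac{d^2}{40000\,m}\Big)J_H^\star.$$

The construction places a target in a rapidly growing state variable. A constant gain can use that variable effectively only once per piece. The following lemma, proved in Appendix C, gives a problem in which the target must be used at most steps.

**Lemma 4.6.** *Let $n\ge1$, $m\ge n^4$ and $H=2m+1$. There are a matrix $A_0$, a vector $c$, a matrix $R_0\succ0$ and numbers $\delta,\sigma>0$ with the following property. Let $\xi\in\mathbb R$ and $\zeta_t\in\mathbb R^n$ be independent standard Gaussians. Consider*
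$$y_{t+1}=A_0y_t+\sqrt\delta\,(u_t+\sigma\zeta_t),\qquad y_0=0,$$
*with total cost*
$$\mathbb E\sum_{t<H}\Big[(c^\top y_t+\xi\mathbf 1_{\{t=H-1\}})^2+u_t^\top R_0u_t\Big].$$
*Let $v^\star$ be the optimal cost when $\xi$ is observed from the start. Then $0<v^\star\le2$. Every policy $u_t=-L_ty_t+f_t\xi$ with at most $m$ nonzero vectors $f_t$ costs at least $v^\star+n^2/(3072m)$.*

*Proof of Theorem 4.5.* Take $n=d-1$. Add to the system of Lemma 4.6 a scalar state with
$$b_{t+1}=\lambda b_t,\qquad b_0=\lambda^{1-H}\xi,$$
and use the stage cost $(c^\top y_t+b_t)^2+u_t^\top R_0u_t$. This is a time-homogeneous LQ problem with $d$ states. As $\lambda\to\infty$, its optimal total cost has limit superior at most $v^\star$.

A schedule has the form $u_t=-L_ty_t+f_t\xi$, with $f_t=f_{t+1}/\lambda$ whenever times $t$ and $t+1$ share a gain. Suppose that, along a sequence $\lambda\to\infty$, some $m$-piece schedules have cost ratio at most $1+d^2/(30000m)$.

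Their inputs are bounded in mean square, and hence so are their states $y_t$. For $t\ge1$, the state $y_t$ contains the independent noise $\sigma\sqrt\delta\,\zeta_{t-1}$, so $L_t$ is bounded. The matrix $L_0$ is irrelevant because $y_0=0$. It follows that every $f_t$ is bounded as well.

Pass to a subsequence with a common partition and convergent coefficients. In the limit, $f_t=0$ except at the last time of each piece. By Lemma 4.6, the limiting policy has cost ratio at least
$$1+\frac{n^2}{6144m}\ge1+\frac{d^2}{24576m},$$
which is a contradiction. Thus, for some finite $\lambda$, every $m$-piece schedule has ratio greater than $1+d^2/(30000m)$.

Now add a small multiple of the identity to $Q$, $W$ and $\Sigma_0$. This lowers the cost of no schedule and changes the optimum continuously. With $W,\Sigma_0\succ0$, schedules of bounded cost have bounded gains, uniformly in $(A,B)$. The best $m$-piece cost is therefore continuous in $(A,B)$. A sufficiently small perturbation makes the pair controllable and preserves the stated bound. □

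## 5 Conclusion

The number of constant gains needed for nearly optimal LQ control is bounded in terms of the state dimension and the accuracy alone. For small $\epsilon$, its worst-case order is $d^2/\epsilon$. Stabilizability, detectability and long horizons are needed for none of this.

Three questions remain open. The first is whether the additive term $d^2\log d$ can be reduced. The second is how many gains a general terminal cost requires at a given horizon. The third is whether policy-gradient methods can find such schedules from rollout costs at a sampling cost independent of the horizon.

## A Potential analysis

*Proof of Lemma 3.4.* Use an orthonormal basis in which $P:=P_h=\operatorname{diag}(p_i)$, and let $q_i=\min\{p_i,1-p_i\}$. Write
$$V=V_h,\qquad\tilde B=B_\ell S_{h,\ell}^{-1/2},\qquad D=P_h-P_{h-\ell},\qquad Y=V\tilde B\tilde B^\top V.$$
By monotonicity and Lemma 3.3, we have $0\preceq D\preceq P$ and $0\preceq Y\preceq I-P$, together with
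$$\Phi(P)-\Phi(P-D)\le\eta,\qquad\Phi(P+Y)-\Phi(P)\le\eta.$$

We claim that for each $N\in\{D,Y\}$ there are numbers $a_i\ge0$ with
$$N_{ii}\le(2\sqrt{q_i}+\eta)a_i,\qquad\sum_ia_i\le\eta.\tag{A.1}$$
Let $P'=P\pm N$, with the plus sign for $Y$ and the minus sign for $D$. The square root is operator monotone, so
$$X=\pm\big((P')^{1/2}-P^{1/2}\big),\qquad X'=\pm\big((I-P)^{1/2}-(I-P')^{1/2}\big)$$
are positive semidefinite and satisfy $\operatorname{Tr}X+\operatorname{Tr}X'\le\eta$. Squaring gives
$$N_{ii}=2\sqrt{p_i}\,X_{ii}\pm(X^2)_{ii}\le(2\sqrt{p_i}+\eta)X_{ii}.$$
In the same way, $N_{ii}\le(2\sqrt{1-p_i}+\eta)X'_{ii}$. Taking $a_i=X_{ii}+X'_{ii}$ proves (A.1).

Let $\Pi_0$, $\Pi_1$ and $\Pi_2$ be the coordinate projections onto $\{p_i\le\eta^2\}$, onto $\{1-p_i\le\eta^2\}$, and onto the remaining indices. We split
$$\|D^{1/2}\tilde B\|_F=\|D^{1/2}V^{-1}(\Pi_0+\Pi_1+\Pi_2)Y^{1/2}\|_F$$
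into three terms.

- Since $D\preceq P$, we have $\|D^{1/2}V^{-1}\Pi_0\|^2\le2$. By (A.1), $\|\Pi_0Y^{1/2}\|_F^2\le3\eta^2$. The first term is at most $\sqrt6\,\eta$.
- Since $Y\preceq I-P$, we have $\|\Pi_1V^{-1}Y^{1/2}\|^2\le2$. By (A.1), $\|D^{1/2}\Pi_1\|_F^2\le3\eta^2$. The second term is at most $\sqrt6\,\eta$.
- On the remaining indices, $\eta\le\sqrt{q_i}\le\sqrt2\,V_{ii}$. Hence $\|N^{1/2}V^{-1/2}\Pi_2\|_F^2\le3\sqrt2\,\eta$ for both choices of $N$. The third term is at most $3\sqrt2\,\eta$.

Thus $\operatorname{Tr}(\tilde B^\top D\tilde B)\le100\eta^2\le1/2$. By (3.4), the sum in the lemma equals
$$\log\det S_{h,\ell}-\log\det S_{h-\ell,\ell}=-\log\det(I-\tilde B^\top D\tilde B)\le200\eta^2.\qquad\square$$

## B Analysis of gaps in time scales

*Proof of Lemma 3.6.* Let $[a,b]$ be the epoch and let $\mathcal G=\{h:\ell\le\operatorname{dist}(h)<2L\}$. We may assume that $\mathcal G$ is nonempty. Then $b-a\ge2\ell$ and $|\mathcal G|\le4L$.

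Call a rate *fast* if $r_j>M/\ell$, and *slow* otherwise. Let $\mathcal F$ and $\mathcal S$ be the corresponding real invariant subspaces of $T$. Let $\Pi$ be the projection onto $\mathcal F$ along $\mathcal S$, and let $\Pi'=I-\Pi$. Set
$$n=\lceil4d\ell/M\rceil,\qquad\nu=nd,\qquad\mu=2\sum_{j\text{ slow}}r_j.$$
For $C_1$ large enough,
$$\nu\le\frac{5d^2\ell}{M}\le\frac\ell2,\qquad\mu\le\frac{2d}{ML},\qquad\nu\mu\le\frac1{16}.\tag{B.1}$$
Estimates involving a zero-dimensional subspace below hold trivially.

**Step 1: growth of $U_h$ along the fast modes.** For a polynomial, let $\|\cdot\|_1$ be the sum of the absolute values of its coefficients. The eigenvalues $z_j$ of $T^{-n}$ have modulus at least $e^{4d}$ for fast rates and at most $2$ for slow rates. Put
$$\alpha(z)=\prod_{j\text{ fast}}(1-z/z_j),\qquad\omega(z)=\prod_{j\text{ slow}}(z-z_j).$$
Then $\|\alpha-1\|_1\le1/8$.

On remainders modulo $\omega$, multiplication by $z$ has norm at most $\|\omega\|_1\le3^d$. Multiplication by $\alpha$ therefore differs from the identity by at most $(1+3^de^{-4d})^d-1\le1/8$. So there is a remainder $\psi$ with $\alpha\psi\equiv1\pmod\omega$ and $\|\psi-1\|_1\le1/7$. If there are no slow rates, take $\psi=1$.

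The polynomial $p=1-\alpha\psi$ has degree at most $d$ and satisfies $\|p\|_1\le1/2$. By the Cayley–Hamilton theorem on $\mathcal F$ and on $\mathcal S$, we have $p(T^{-n})=\Pi$.

By (3.2), $T^{-j}U_s(T^{-j})^\top\preceq U_{s+\nu}$ for $0\le j\le\nu$. The triangle inequality gives $\Pi U_s\Pi^\top\preceq U_{s+\nu}/4$. Iterating and using $\Pi^2=\Pi$, we obtain
$$\|U_h^{-1/2}\Pi U_s^{1/2}\|\le2^{-\lfloor(h-s)/\nu\rfloor},\qquad s\ge1,\quad h\ge s+\nu.\tag{B.2}$$

**Step 2: the two subspaces are nearly orthogonal.** On $\mathcal F$ we have $T^\nu=T^\nu(1-\alpha)(T^{-n})$. The right side is a combination of nonnegative powers of the contraction $T$, so $\|T^\nu|_{\mathcal F}\|\le1/2$.

On $\mathcal S$, the contraction $T^\nu$ has squared determinant $e^{-\nu\mu}$. Each of its squared singular values is therefore at least $1-\nu\mu$.

Let $\chi$ be the largest inner product of unit vectors $x\in\mathcal F$ and $y\in\mathcal S$, with $\chi=0$ if either subspace is trivial. The identity
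$$\langle x,y\rangle=\langle T^\nu x,T^\nu y\rangle+\langle x,(I-(T^\nu)^\top T^\nu)y\rangle$$
gives $\chi\le\chi/2+\sqrt{\nu\mu}$. Hence $\chi\le2\sqrt{\nu\mu}\le1/2$, and $\|\Pi'\|\le(1-\chi^2)^{-1/2}\le2$.

If $\Pi_{\mathcal F}$ is the orthogonal projection onto $\mathcal F$, then $\Pi-\Pi_{\mathcal F}=-\Pi_{\mathcal F}\Pi'$ has norm at most $2\chi$. Thus
$$\|\Pi-\Pi^\top\|\le8\sqrt{\nu\mu}.\tag{B.3}$$

**Step 3: the slow components are small.** Set $\bar S=S_{b-1}$ and $\hat B=B\bar S^{-1/2}$. We claim that, for $0\le h<b$,
$$\|(\Pi')^\top\Delta_h\hat B\|_F\le\sqrt{8\mu},\qquad\|\Pi'P_h\hat B\|_F\le10d\sqrt\mu.\tag{B.4}$$
Since $\Delta_{h+1}\preceq\Delta_h$ and $S_h\preceq\bar S$, (3.1) implies
$$T^\top(\Delta_h+\Delta_h\hat B\hat B^\top\Delta_h)T\preceq\Delta_h.\tag{B.5}$$

Let the columns of $E$ be an orthonormal basis of $\mathcal S$. Restrict (B.5) to $\mathcal S$ and take determinants. Since $E^\top\Delta_hE\preceq I$, we get
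$$1+\|E^\top\Delta_h\hat B\|_F^2\le e^\mu\le1+2\mu.$$
The first claim follows from $\Pi'=EE^\top\Pi'$.

For the second claim, conjugate (B.5) by powers of $T$ and telescope. This gives $\sum_{j\ge1}\|\hat B^\top\Delta_hT^j\|_F^2\le d$. Put $Y=P_h\hat B=(\Delta_0-\Delta_h)\hat B$. The matrix $\hat B^\top P_h\hat B\preceq I$ has rank at most $d$, so $\|Y\|_F^2\le d$. Therefore
$$\sum_{j\ge0}\|Y^\top T^j\|_F^2\le5d.$$

Let $\Lambda=(I-TT^\top)^{1/2}$. Then $\sum_{j\ge0}T^j\Lambda^2(T^j)^\top=I$, and so $\sum_j\|T^j\Lambda\|_F^2=d$. As in the standard bound on the $\ell^1$ norm of an impulse response [2], Cauchy–Schwarz gives
$$\sum_{j\ge0}\|Y^\top T^j\Lambda\|_F\le\sum_{j\ge0}\|Y^\top T^{\lfloor j/2\rfloor}\|_F\,\|T^{\lceil j/2\rceil}\Lambda\|_F\le5d.$$

Let the columns of $F$ be an orthonormal basis of $\mathcal F^\perp$. Then $F^\top T=T'F^\top$, where $T'$ is a contraction whose eigenvalues are the slow ones. Hence $\|F^\top T^j\Lambda\|^2\le\|I-T'(T')^\top\|\le\mu$, and
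$$\|F^\top Y\|_F\le\sum_{j\ge0}\|F^\top T^j\Lambda\|\,\|Y^\top T^j\Lambda\|_F\le5d\sqrt\mu.$$
Since $\Pi'=\Pi'FF^\top$, this proves (B.4).

**Step 4: construction of the gain.** By (3.5), there are $s\in(a,a+\ell/2]$ and $t\in[b-\ell/2,b)$ with
$$\|V_s\hat B\|_F\le\ell^{-1/2},\qquad\|V_t\hat B\|_F\le\ell^{-1/2}.$$
Also by (3.5), $N:=P_s+\Delta_t=I-(P_t-P_s)\succeq I/2$. Let
$$X=(P_t-P_s)\hat B=(\Delta_s-\Delta_t)\hat B.$$
The second expression and $P_s\preceq P_t$ give $\|P_s^{1/2}X\|_F\le2\ell^{-1/2}$. The first expression and $\Delta_t\preceq\Delta_s$ give $\|\Delta_t^{1/2}X\|_F\le2\ell^{-1/2}$. Hence $\|X\|_F\le4\ell^{-1/2}$, and $X':=N^{-1}X$ satisfies $\|X'\|_F\le8\ell^{-1/2}$.

Define $Z_1=P_s(\hat B+X')$ and $Z_2=\Delta_t(\hat B+X')$. Then $Z_1+Z_2=\hat B$. Since $U_s^{-1/2}P_s=V_s$ and $U_t^{1/2}\Delta_t=V_t$,
$$\|U_s^{-1/2}Z_1\|_F\le9\ell^{-1/2},\qquad\|U_t^{1/2}Z_2\|_F\le9\ell^{-1/2}.\tag{B.6}$$

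Set $Z=\Pi Z_1$. Then $\hat B=Z+\Pi^\top Z_2+Z_3$, where
$$Z_3=\Pi'Z_1+(\Pi')^\top Z_2=\Pi'P_t\hat B+(\Pi')^\top\Delta_t\hat B+(\Pi-\Pi^\top)\Delta_tX'.$$
By (B.3), (B.4) and $\nu\le\ell$, we have $\|Z_3\|_F\le Cd\sqrt\mu$.

For $h\in\mathcal G$, write $P_h\hat B-Z=-\Delta_hZ+P_h\Pi^\top Z_2+P_hZ_3$. This gives
$$\|P_h^{-1/2}(P_h\hat B-Z)\|_F\le\|U_h^{-1/2}\Pi Z_1\|_F+\|U_h^{1/2}\Pi^\top Z_2\|_F+\|Z_3\|_F.$$
Both $h-s$ and $t-h$ are at least $\ell/2\ge\nu$. By (B.2) and (B.6), the quantities $\beta_h$ of Lemma 3.2 therefore satisfy
$$\beta_h\le\frac C\ell\Big(4^{-\lfloor(h-s)/\nu\rfloor}+4^{-\lfloor(t-h)/\nu\rfloor}\Big)+Cd^2\mu.$$
Summing and using (B.1), we obtain
$$\sum_{h\in\mathcal G}\beta_h\le C\Big(\frac\nu\ell+d^2\mu L\Big)\le\frac{Cd^3}{M},$$
where $C$ does not depend on $C_1$. Lemma 3.5 gives $\bar S\preceq2S_h$ on $\mathcal G$. For $C_1\ge4C$, Lemma 3.2 applies and completes the proof. □

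## C Lower-bound construction

*Proof of Lemma 4.6.* Set $\delta=n/(4m)$, $\gamma=1+\delta$, $\sigma^2=\delta n\le1/4$ and $B_0=\sqrt\delta\,I$.

**Step 1: a system whose Riccati recursion is explicit.** Let $X=\operatorname{diag}(x_i)$ with $x_i=2^{-i}$ for $1\le i\le n$. The numbers $\gamma x_i$ strictly interlace the numbers $x_i$. So all residues of the following rational function are negative, and we can write
$$\prod_i\frac{\lambda-\gamma x_i}{\lambda-x_i}=1-\sum_i\frac{z_i^2}{\lambda-x_i}.$$
By the matrix determinant lemma, $X+zz^\top$ has eigenvalues $\gamma x_i$. Hence $X+zz^\top=\gamma O^\top XO$ for an orthogonal matrix $O$. Put
$$X_h=\gamma^h(O^h)^\top XO^h,\qquad\bar P_h=I-(I+X_h)^{-1}.$$
Then $\bar P_{h+1}=\gamma O^\top(\bar P_h^{-1}+\delta I)^{-1}O$. This is the Riccati recursion for $(\sqrt\gamma\,O,B_0,0,I)$ with terminal weight $\bar P_0$.

The difference $\bar P_1-\bar P_0$ is positive semidefinite of rank one. Write it as $cc^\top$. Let $\bar K$ be the gain associated with $\bar P_0$, and set
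$$A_0=\sqrt\gamma\,O-B_0\bar K,\qquad R_0=I+\delta\bar P_0.$$
By the substitution in Remark 4.4, the problem $(A_0,B_0,cc^\top,R_0)$ with zero terminal cost has
$$P_h=\bar P_h-\bar P_0,\qquad S_h=I+\delta\bar P_h,\qquad I\preceq S_h\preceq\gamma I.$$

For $1\le h\le2m$, we have $1\le\gamma^{h-1}\le2^n$. So $X_{h-1}$ has an eigenvalue $x\in[1/2,1]$, and
$$\operatorname{Tr}(S_h-S_{h-1})\ge\delta\Big(\frac{\gamma x}{1+\gamma x}-\frac x{1+x}\Big)\ge\frac{\delta^2}{12}.\tag{C.1}$$

**Step 2: the optimal use of the target.** Let $A_h=A_0-B_0K_h^\star$ for $h\ge1$. With $h$ stages remaining, the optimal value is $y^\top P_hy+2\xi p_h^\top y$ plus terms independent of $y$, where $p_1=c$ and $p_{h+1}=A_h^\top p_h$. At time $t=H-1-h$, the optimal control is
$$-K_h^\star y_t+f_t^\star\xi,\qquad f_t^\star=-S_h^{-1}B_0^\top p_h.$$
At the last time, $f_{H-1}^\star=0$.

By (2.2), the increments $D_h=P_h-P_{h-1}$ obey the Chandrasekhar recursion [13],
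$$D_{h+1}=A_h^\top\big(D_h+D_hB_0S_{h-1}^{-1}B_0^\top D_h\big)A_h.$$
Induction and the matrix determinant lemma give $D_h=\kappa_hp_hp_h^\top$, where $\kappa_h=\det S_{h-1}/\det S_0$. Since $\gamma^n\le e^{1/4}$, we have $\kappa_h\in[1,2]$. Thus $\|B_0^\top p_h\|^2=\operatorname{Tr}(S_h-S_{h-1})/\kappa_h$, and (C.1) yields
$$\|f_t^\star\|^2\ge\frac{\delta^2}{48}\quad(0\le t<2m),\qquad\sum_t\|f_t^\star\|^2\le\delta n=\sigma^2.\tag{C.2}$$

Without noise, the optimal cost is at most $\mathbb E\xi^2=1$. The noise adds $\sigma^2\delta\sum_{h<H}\operatorname{Tr}P_h$, which is positive and at most $H\sigma^4\le1$. Hence $0<v^\star\le2$.

**Step 3: policies that use the target at most $m$ times.** Under $u_t=-L_ty_t+f_t\xi$, observing $y_{t+1}$ given the past is equivalent to observing $f_t\xi+\sigma\zeta_t$. The conditional variance of $\xi$ given $y_0,\dots,y_t$ is therefore
$$\rho_t=\Big(1+\sigma^{-2}\sum_{i<t}\|f_i\|^2\Big)^{-1}.$$
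Completing squares and using $S_h\succeq I$, the excess cost is at least
$$\sum_t\mathbb E\|u_t+K_{H-1-t}^\star y_t-f_t^\star\xi\|^2\ge\sum_t\rho_t\|f_t-f_t^\star\|^2.$$

Suppose first that $\rho_t\ge1/4$ for all $t<H$. At least $m$ of the first $2m$ vectors $f_t$ vanish. By (C.2), the excess cost is at least $m\delta^2/192$.

Otherwise, let $\tau$ be the first time with $\rho_\tau<1/4$. Then $\sum_{t<\tau}\|f_t\|^2>3\sigma^2$. By (C.2) and the triangle inequality, the excess cost is at least
$$\tfrac14(\sqrt3-1)^2\sigma^2\ge\sigma^2/8=m\delta^2/2.$$

In both cases the excess cost is at least $m\delta^2/192=n^2/(3072m)$. □
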